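# Vanilla Q-learning with Posterior Sampling: Tower-Type Failure and Polynomial Regret

Claude

*Autonomous unpublished manuscript*

**Abstract.** The most direct way to combine Thompson sampling with Q-learning is to keep a Gaussian posterior on each Q-value, and to use one sample per action both for acting and in the temporal-difference target. Agrawal, Agrawal and Azati (2025) found this algorithm, PSQL\*, to be the best in their experiments and left its analysis open. We determine its worst-case behavior over $K$ episodes of a tabular MDP with $S$ states, $A$ actions and horizon $H$. With the original prior, its regret can stay linear for a number of episodes given by a *tower of $H-1$ exponentials*, even with three states, two actions and a fixed starting state. A tower of $H$ exponentials always suffices for learning. The same updates achieve regret $\tilde O(H^4S\sqrt{AK})$ if the prior strength and the variance are scaled with $S$. For adaptively chosen starting states, the variance must be scaled in this way and the linear dependence on $S$ is optimal.

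## 1 Introduction

An agent in episodic reinforcement learning plays $K$ episodes of $H$ steps in an unknown Markov decision process (MDP). Q-learning (Watkins and Dayan, 1992) estimates the optimal action values without estimating the MDP. On the $n$th play of action $a$ in state $s$ at step $h$, it forms a target $z$ from the reward $r$ and the next state $s'$, and sets
$$\hat Q_h(s,a)\leftarrow(1-\alpha_n)\hat Q_h(s,a)+\alpha_nz .$$

Agrawal, Agrawal and Azati (2025), henceforth AAA, read this rule as the update of a Gaussian posterior with variance of order $\sigma^2/n$. This suggests an algorithm that explores through the posterior alone. It draws one sample $\tilde Q$ per action, plays the maximizer, and uses
$$z=r+\max_{a'}\tilde Q_{h+1}(s',a').$$
AAA call this vanilla algorithm PSQL\*. It had the lowest regret in their experiments.

Their regret bound, $\tilde O(H^2\sqrt{SAT})$ with $T=KH$, is for another algorithm, PSQL, whose target is the maximum of logarithmically many samples. The guarantees for randomized learning rates (Tiapkin et al., 2023; Wang et al., 2025) also use a maximum over an ensemble. AAA ask for an analysis of PSQL\* itself. The underlying question is whether the extra samples help the algorithm or only the proof.

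We show that they help the algorithm, and we determine by how much. We make the following contributions.

- **A tower lower bound.** With the original prior and a fixed polynomial variance, PSQL\* can have linear regret up to a tower of height $H-1$. With the $K$-dependent variance of AAA, it can have linear regret for doubly exponentially many episodes. On the same MDP, uniformly random play finds the optimal path in $2^{H-1}$ episodes on average. (Theorem 1.)
- **A tower upper bound.** On every MDP and for every variance, the average regret is small after a tower of height $H$. (Theorem 2.)
- **Polynomial regret with the vanilla target.** Changing only two constants, the variance scale and the initial value of the visit counters, gives regret $\tilde O(H^{3.5}S\sqrt{AT})$. No bonus, clipping or repeated sampling is used. (Theorem 3.)
- **The price of a single sample.** The variance has to grow linearly with $S$. Optimally tuned PSQL\* is therefore worse than PSQL by a factor $\sqrt S$, up to logarithms and powers of $H$. (Theorem 4 and Corollary 5.)

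## 2 Our setting and main results

The MDP has $S$ states, $A\ge2$ actions in every state, transitions $P_h$, and rewards in $[0,1]$ with means $R_h$. The state, action and reward at step $h$ of episode $k$ are $s_{k,h},a_{k,h},r_{k,h}$. Starting states are chosen by an adversary, as in Jin et al. (2018), and may depend on earlier trajectories.

Let $\pi_k$ be the randomized policy defined by the posteriors at the start of episode $k$. Put
$$\mathrm{Reg}(K)=\sum_{k=1}^K\big(V_1^*-V_1^{\pi_k}\big)(s_{k,1}),\qquad \mathrm{gap}_{k,h}=V_h^*(s_{k,h})-Q_h^*(s_{k,h},a_{k,h}).$$
The $k$th term of the regret is the conditional expectation of $\sum_h\mathrm{gap}_{k,h}$.

We write $\exp^{(j)}$ for the $j$-fold iterated exponential, and $\Phi,\varphi$ for the standard normal distribution function and density. The letters $C,c$ denote large and small absolute constants that may change between occurrences. The constant $C_\eta$ depends only on $\eta$.

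**Theorem (Informal).** *With its original prior and a fixed polynomial variance $\sigma^2\ge H^2$, the worst-case learning time of PSQL\* is a tower of height between $H-1$ and $H$. With the best prior strength and variance, its worst-case regret scales as $S\sqrt K$.*

### 2.1 Related works

| Algorithm | Source of the target | Regret |
|---|---|---|
| PSQL (AAA) | maximum of many samples | $\tilde O(H^2\sqrt{SAT})$ |
| Tiapkin et al. (2023), Wang et al. (2025) | maximum over an ensemble | $\tilde O(H^2\sqrt{SAT})$ |
| C-RLSVI (Agrawal et al., 2021) | replanning on all data | $\tilde O(H^2S\sqrt{AT})$ |
| **PSQL\*, original prior [this work]** | one sample per action | linear up to a tower |
| **PSQL\*, tuned [this work]** | one sample per action | $\tilde O(H^{3.5}S\sqrt{AT})$, tight in $S$ |

Sampling from independent posteriors on Q-values goes back to Dearden et al. (1998). Janz et al. (2019) proved an exponential lower bound for independent symmetric noise. Randomized least-squares value iteration (RLSVI) has worst-case guarantees with variance inflated by $S$ (Russo, 2019; Agrawal et al., 2021) or with a shared random seed (Xiong et al., 2022). Those algorithms recompute all values in each episode, so their proofs do not face stale targets. Goo and Hong (2026) show that model-based posterior sampling has minimax-optimal leading *Bayesian* regret, whereas our regret is frequentist.

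Several of our ingredients have precedents. The chain with decreasing exit rewards is due to Coquelin and Munos (2007), whose tower bound for UCT was repaired by Orseau and Munos (2024). There the rule is deterministic and the best reward stays unseen. Here the estimates are noisy and bootstrapped, and the failure comes after the best reward has been seen.

Hamidi and Bayati (2020) showed that linear Thompson sampling needs variance inflation. The bias of adaptively sampled means is studied by Shin et al. (2019). We also use the weight-propagation argument of Jin et al. (2018, Lemma C.7) and the geometric counting of Agrawal and Goyal (2012).

## 3 Algorithm design

### 3.1 Posterior and prior

From an entropy-regularized Bayesian update, AAA arrive at the learning rate and standard deviation
$$\alpha_n=\frac{H+1}{H+n},\qquad \sigma(n)=\frac{\sigma}{\sqrt{n+1}}.$$
We keep both, and allow the prior to consist of $\nu\ge0$ pseudo-observations equal to $H$. This amounts to starting the counters at the integer $\nu$. The algorithm of AAA has $\nu=0$, and their theory uses $\sigma^2=64H^3\log(KH/\delta)$.

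### 3.2 Algorithm details

**Algorithm PSQL\*$(\sigma,\nu)$.** Initialize $\hat Q_h(s,a)=H$ and $N_h(s,a)=\nu$. At step $h$, in state $s$:

1. Draw $\tilde Q_h(s,a)\sim\mathcal N\big(\hat Q_h(s,a),\sigma(N_h(s,a))^2\big)$ independently for each $a$.
2. Play the maximizer $a$, and observe $r$ and $s'$.
3. Set $z=r+\max_{a'}\tilde Q_{h+1}(s',a')$, or $z=r$ if $h=H$.
4. Increase $N_h(s,a)$ by one, call the new value $n$, and set $\hat Q_h(s,a)\leftarrow(1-\alpha_n)\hat Q_h(s,a)+\alpha_nz$.

The samples in line 3 may be reused for acting at step $h+1$, or those may be drawn afresh. All our results cover both versions.

We call $(h,s,a)$ a *triple*. When its counter is $N$, its mean is
$$\hat Q=\omega_NH+\sum_{i=\nu+1}^N\alpha_N^iz_i,\qquad \omega_N=\prod_{j=\nu+1}^N(1-\alpha_j),\qquad \alpha_N^i=\alpha_i\prod_{j=i+1}^N(1-\alpha_j).\tag{1}$$

## 4 Regret analysis

**Theorem 1 (Tower lower bound).** *There are numbers $p_S>0$ for $S\ge3$, with $p_S\to1$, such that the following holds for all $H\ge H_0(S)$. There is an MDP with $S$ states, two actions, deterministic rewards and a fixed starting state on which PSQL\*$(\sigma,0)$ satisfies*
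$$\mathbb E\,\mathrm{Reg}(K)\ge \frac{p_S}2\,(K-3H)$$
*in each of the following cases:*

*(a) $\sigma\ge H/10$ and $K\le e^{H/4}$;*

*(b) $H/10\le\sigma\le e^{cH}$ and $K\le\exp^{(H-1)}(H/8)$.*

For $\sigma^2=64H^3\log(KH/\delta)$ with $\delta\ge1/K$, part (b) gives linear regret up to $K=\exp(e^{cH})$. The proof also works with any initial mean $\mu\in[1,H]$ in place of $H$, provided $\sigma\ge\mu/10$. The experiments of AAA have $\sigma/\mu\approx0.14$.

**Theorem 2 (Tower upper bound).** *Let $\epsilon\in(0,1)$ and $\Lambda=\max\{C,S,A,\sigma,1/\sigma,\nu+1,6H^2/\epsilon\}$. On every MDP and for every $K$, PSQL\*$(\sigma,\nu)$ satisfies*
$$\mathbb E\,\mathrm{Reg}(K)\le\epsilon K+\exp^{(H)}(\Lambda^{40}).$$

For the next result, fix a deterministic optimal policy $\pi^*$. The MDP has *reach* at most $\rho$ if, after playing any triple and then following $\pi^*$, at most $\rho$ states can occur at each later step. One may always take $\rho=S$. Chains and planar grids with nearest-neighbor moves have $\rho=O(H)$ and $\rho=O(H^2)$.

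**Theorem 3 (Polynomial regret).** *Let $\delta\in(0,1)$, $L=\log(8SAHK/\delta)$, $\nu=\lceil 400^2H^4\rho L^2\rceil$ and $\sigma^2=H^2(\nu+1)$. On every MDP of reach at most $\rho$, with probability at least $1-\delta$,*
$$\mathrm{Reg}(K)\le CH^4L^{3/2}\sqrt{\rho SAK}.$$

**Theorem 4 (The variance must grow with $S$).** *Let $H\ge3$, $\bar\sigma=\max\{\sigma,1\}$ and $\Gamma=S(\nu+1)$. Suppose $S\ge CH^2\bar\sigma^2\log\Gamma$. Then there is an MDP with $S$ states and two actions, and an adaptive rule for the starting states, such that PSQL\*$(\sigma,\nu)$ satisfies*
$$\mathbb E\,\mathrm{Reg}(K)\ge \frac K{\Gamma^{21}}\qquad\text{for }\ \Gamma^{42}\le K\le\exp^{(H-1)}\Big(\frac{cS}{H\bar\sigma^2}\Big).$$

**Corollary 5 (Optimal tuning).** *Let $A=2$, $H\ge3$, $K\ge S^C$ and $S\ge CH^2\log K$. With the supremum over MDPs and starting rules,*
$$\frac{c\,S\sqrt K}{H\sqrt{\log K}}\le\inf_{\sigma>0,\ \nu\le K^c}\ \sup\ \mathbb E\,\mathrm{Reg}(K)\le CH^4S\sqrt K\log^{3/2}K .$$

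### 4.1 Challenges and techniques

**The target is not optimistic.** AAA point out that a constant probability of optimism decays geometrically over the steps. We do not track this probability. A posterior mean averages many targets, so what it inherits is the *expectation* of the sampled maximum. Jensen's inequality bounds the shortfall of this expectation by the error of the optimal action. This is not enough, because that action need not be played, and its error could be passed upstream indefinitely. We show that the error is passed upstream only in proportion to the probability of playing the action.

**Downstream errors need not average out.** An action with $S$ possible successors can be played about $Sm$ times while each successor has only about $m$ samples. Its posterior width is then about $\sigma/\sqrt{Sm}$. Adaptive stopping can give every successor a bias of order $-1/\sqrt m$. Comparing these quantities gives the threshold $\sigma^2\approx S$.

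**Delays are exponentiated.** An action that looks worse by $\Delta$ is played about $\sigma^2\Delta^{-2}\log t$ times in $t$ visits. A delay at one step therefore becomes exponentially longer at the preceding step. To prove this, we must control the upward bias of sampled maxima without a union bound over episodes, since $\log K$ is itself a tower. Our estimates involve only local counters.

### 4.2 Proof sketch

Complete proofs are in Appendix A.

**(a) Charging pessimism to the action played.** In the next lemma, $X$ stands for the sample of the optimal action, $\mu+\varepsilon$ for its true value, and $Y$ for the best competing sample.

**Lemma 1.** *Let $X\sim\mathcal N(\mu,s^2)$, and let $Y$ be integrable and independent of $X$. If $L\ge2$ and $0\le\varepsilon\le s/(10\sqrt L)$, then*
$$\mu+\varepsilon-\mathbb E\max(X,Y)\le\varepsilon\Pr(X\ge Y)+\varepsilon e^{-L}.$$

This gives a recursion for the errors along the observed trajectories, with coefficient one. Unrolling it verifies the hypothesis of Lemma 1 at the preceding step.

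**Lemma 2.** *Under the assumptions of Theorem 3, with probability at least $1-\delta$, every triple satisfies $Q^*-\hat Q\le\sigma(N)/(10\sqrt L)$ throughout the $K$ episodes, where $N$ is its current counter.*

Theorem 3 then follows by telescoping over the steps.

**(b) Amplifying a delay.** A *chain MDP* has two actions, and its states are a *corridor*, a *sink* and $J=S-2$ *leaves*.

- The sink is absorbing and pays nothing.
- In the corridor at step $h\le H-1$, the action *exit* pays $x_h=x_1-(h-1)\Delta\in[0,1]$ and leads to the sink. Here $\Delta\in(0,1)$.
- In the corridor at step $h\le H-2$, the action *continue* pays nothing and stays in the corridor.
- At step $H-1$, continue is called the *gate* and leads to the sink or the leaves.

Each instance specifies the gate and the leaves. The corridor cannot be reached at step $H$.

**Lemma 3.** *Consider a chain MDP with $H\ge3$ and any starting rule. Let $G$ be a positive integer, $\Lambda\ge\max\{C,S,\sigma,\nu+1,8H/\Delta,G\}$ and $u\ge\Lambda^C$. Outside an event of probability $1/\Lambda$, the following implication holds. If the gate is played at most $G$ times in the first $u^2$ visits to the corridor at step $H-1$, then it is played at most $G$ times in the first $\exp^{(H-2)}(u)$ episodes.*

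**(c) Creating the first delay.** For Theorem 1, the gate first reaches a rare leaf after about $H$ plays. The learning rate is still constant, so one low sample from the fresh leaf moves the gate's mean below $-2\sigma$. The gate's standard deviation is by then only $\sigma/\sqrt H$. For Theorem 4, the adversary biases the leaves by optional stopping before it starts any episode in the corridor.

**(d) Putting it all together.** Lemma 3 turns these two delays into towers. Conversely, an action with counter $N$ is played with probability at least $\exp(-\Lambda^{C}(N+1))$. This costs one exponential per step and gives Theorem 2. Corollary 5 combines Theorems 3 and 4 with the cost of over-exploration when $\sigma$ is large.

## 5 Conclusion

With the original prior, the vanilla target can make the learning time non-elementary in the horizon. With a prior strength and variance proportional to $S$, it gives polynomial regret, at an unavoidable cost of $\sqrt S$ relative to PSQL.

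These are worst-case results with large constants, and they do not conflict with good performance on small benchmarks. The powers of $H$ in Corollary 5 do not match. Theorem 4 uses adaptive starting states, and we do not know the least sufficient variance when the prior is strong and the starting state is fixed.

## A Missing proofs from Section 4

### A.1 Notation

The *depth* of step $h$ is $d=H-h+1$. For a given triple, $k_i$ is the episode in which its counter becomes $i$. Sums over $i$ run from $\nu+1$ to the current counter $N$, unless stated otherwise. We use the weight bounds of Lemma C.1 throughout.

Let $\mathcal F_{k,h}$ be the history up to the observation of $s_{k,h}$, before any sampling there. Let $W_{k,h}$ be the sampled maximum at $s_{k,h}$ used in the target, and $\tilde V_{k,h}$ the one used for acting. They have the same conditional mean $U_{k,h}$ given $\mathcal F_{k,h}$. All three vanish for $h=H+1$.

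By Gaussian concentration for Lipschitz functions, $W-U$ and $\tilde V-U$ are conditionally sub-Gaussian with variance proxy $\sigma(\nu)^2$. Moreover,
$$\max_a\hat Q_{k,h}(s_{k,h},a)\le U_{k,h}\le\max_a\hat Q_{k,h}(s_{k,h},a)+\sigma\sqrt A.\tag{2}$$

Fix functions $v_h$ with values in $[0,H-h+1]$, and put $q=(R_h+P_hv_{h+1})(s,a)$. By (1),
$$\hat Q-q=\omega_N(H-q)+M_N+\sum_i\alpha_N^i\big(U_{k_i,h+1}-v_{h+1}(s_{k_i,h+1})\big),\tag{3}$$
where
$$M_N=\sum_i\alpha_N^i\big(r_{k_i,h}+v_{h+1}(s_{k_i,h+1})-q+W_{k_i,h+1}-U_{k_i,h+1}\big).$$
The bracketed terms in $M_N$ are martingale differences with variance proxy $(H+\sigma(\nu))^2$.

### A.2 Polynomial regret

**Proof of Lemma 1.** Condition on $Y$, and put $t=(Y-\mu)/s$ and $u=2\varepsilon/s\le1/(5\sqrt L)$. Then $\mathbb E[(Y-X)^+\mid Y]\ge2\varepsilon\Phi(t-u)$.

If $t\ge-\sqrt{2L}$, then (11) gives
$$\log\Phi(t)-\log\Phi(t-u)\le u(1+\sqrt{2L}+u)<\log2.$$
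Otherwise $\Phi(t)\le e^{-L}$. In both cases $\mathbb E[(Y-X)^+\mid Y]\ge\varepsilon(\Phi(t)-e^{-L})$. Take expectations, using $\mathbb E\Phi(t)=\Pr(Y>X)$ and $\max(X,Y)=X+(Y-X)^+$. ∎

**Proof of Lemma 2.** Take $v=V^*$ and note that $\sigma(\nu)=H$. Let $a^*=\pi_h^*(s_{k,h})$, let $N$ be its counter, and define
$$\varepsilon_{k,h}=\min\Big\{(Q_h^*-\hat Q_{k,h})^+(s_{k,h},a^*),\ \frac{\sigma(N)}{10\sqrt L}\Big\},$$
$$y_{k,h}=\varepsilon_{k,h}\mathbf 1\{a_{k,h}=a^*\},\qquad \bar y_{k,h}=\mathbb E[y_{k,h}\mid\mathcal F_{k,h}].$$
These variables lie in $[0,H]$. By Lemma B.1, Azuma's inequality and a union bound, the following hold together with probability at least $1-\delta$.

(i) For all triples and $\nu<N\le\nu+K$, we have $|M_N|\le2H\sqrt{2\alpha_NL}$ and $\sum_i\alpha_N^i(\bar y-y)_{k_i,h+1}\le H\sqrt{2\alpha_NL}$.

(ii) For every $h$, both $\sum_k(U-\tilde V)_{k,h}$ and $\sum_k(\bar y-y)_{k,h}$ are at most $H\sqrt{2KL}$.

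(iii) No sample used for acting exceeds its mean by more than $\sqrt{2L}$ standard deviations.

(iv) $\mathrm{Reg}(K)\le\sum_{k,h}\mathrm{gap}_{k,h}+H^2\sqrt{2KL}$.

We work on this event, by backward induction on $h$. Suppose the claim holds at all steps $j>h$. At those steps, $\varepsilon_{k,j}$ equals the first term in its definition. Lemma 1 therefore gives
$$V_j^*(s_{k,j})-U_{k,j}\le\bar y_{k,j}+He^{-L}.\tag{4}$$
Insert this in (3). Since $He^{-L}\sum_i\alpha_N^i\le He^{-L}K\alpha_N\le H\sqrt{\alpha_N}$, item (i) shows that every triple at a step $j\ge h$ satisfies
$$(Q^*-\hat Q)^+\le\frac\beta{\sqrt{N+1}}+\sum_i\alpha_N^iy_{k_i,j+1},\qquad\beta=8H^{3/2}\sqrt L.\tag{5}$$

Fix a triple at step $h$. Let $\mathcal R_j$ be the set of states reachable from it at step $j$ under $\pi^*$. Consider nonnegative weights $w_k\le\bar w$ with $\sum_kw_k\le1$, supported on episodes with $s_{k,j}\in\mathcal R_j$.

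Only episodes that follow $\pi^*$ at step $j$ contribute to $\sum_kw_ky_{k,j}$, and they involve at most $\rho$ triples. Successive plays of a triple have distinct counters. So if its plays carry total weight $m$, the sum of $w_k/\sqrt{N+1}$ over them is at most
$$\int_0^{m/\bar w}\bar w\,x^{-1/2}dx=2\sqrt{\bar wm}.$$
By (5) and Cauchy–Schwarz,
$$\sum_kw_ky_{k,j}\le2\beta\sqrt{\bar w\rho}+\sum_kw_k'y_{k,j+1},\tag{6}$$
where $w'$ collects the coefficients $w_k\alpha_N^i$ of the contributing episodes.

The new weights sum to at most one and are supported on episodes with $s_{k,j+1}\in\mathcal R_{j+1}$. Each counter value occurs at only one play of a triple, so Lemma C.1(b) gives $w_k'\le(1+1/H)\bar w$.

Start from (5) for the fixed triple and apply (6) at most $H-1$ times. All weights stay below $e\alpha_N\le2eH/(N+1)$, where $N$ is the counter of that triple. Hence
$$Q^*-\hat Q\le\frac{\beta\,\big(1+2(H-1)\sqrt{2eH\rho}\big)}{\sqrt{N+1}}\le\frac{40H^3\sqrt{\rho L}}{\sqrt{N+1}}\le\frac{\sigma(N)}{10\sqrt L},$$
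because $\sigma\ge400H^3\sqrt\rho\,L$. ∎

**Proof of Theorem 3.** Stay on the same event, and let $f_{k,h}=U_{k,h}-V_h^*(s_{k,h})$. Let $N$ be the counter of the triple played at $(k,h)$. By (3), (i) and (iii),
$$\tilde V_{k,h}-V_h^*(s_{k,h})+\mathrm{gap}_{k,h}\le H\omega_N+(1+\sqrt{2L})\sigma(N)+\sum_i\alpha_N^if^+_{k_i,h+1}.$$
By (4), $f_{k,h}^+\le f_{k,h}+\bar y_{k,h}+He^{-L}$. Also $y_{k,h}\le\sigma(N)$ and $\sum_k\sigma(N)\le2\sigma\sqrt{SAK}$. Summing over $k$, and using (ii) and Lemma C.1, gives
$$\sum_kf^+_{k,h}+\sum_k\mathrm{gap}_{k,h}\le\Big(1+\frac1H\Big)\sum_kf^+_{k,h+1}+C\sigma\sqrt{SAKL}+SA(H+\nu).$$
Multiply by $(1+1/H)^{h-1}$ and sum over $h$. The $f^+$ terms telescope, so (iv) yields
$$\mathrm{Reg}(K)\le CH\sigma\sqrt{SAKL}+CHSA\nu.$$
Finally, $\mathrm{Reg}(K)\le HK$ and $\min\{HK,HSA\nu\}\le\sigma\sqrt{SAK}$, so the second term can be absorbed. Substituting $\sigma$ completes the proof. ∎

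### A.3 Overestimation and the tower upper bound

**Lemma A.1.** *Let $\Lambda\ge\max\{C,S,A,H,\sigma,\nu+1\}$. Designate at most one triple as excluded, and let $v$ be the optimal value function among policies that avoid it. With probability at least $1-3\Lambda^{-2}$:*

*(a) At all times, $|M_N|\le\Lambda^2(N+1)^{-1/4}$ and $|\hat Q|,|U|\le\Lambda^4$.*

*(b) At the start of any episode before which the excluded triple, if there is one, has been played at most $\Lambda$ times, every triple of depth $d$ with counter at least $n_d=\Lambda^{25d}$ satisfies $\hat Q\le q+(2d-1)/\Lambda$.*

*Proof.* Apply Lemma B.1 with $\iota=6\log(\Lambda(N+1))$, and take a union bound over triples and $N$. This gives the bound on $M_N$, with failure probability at most $\Lambda^{-2}$. By (2) and (3), $\sup_k|U_{k,h}-v_h(s_{k,h})|$ grows by at most $2H+\Lambda^2+\sigma\sqrt A$ per step backward. This proves (a).

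Call an action at depth $d$ *young* if its counter is below $n_d$. Let $p_{k,h}$ be the probability, given $\mathcal F_{k,h}$, of playing a young action. There are at most $SA\lceil n_d\rceil$ such plays at step $h$. By Markov's inequality, $\sum_kp_{k,h}\le\Lambda^5n_d$ for all $h$, except with probability $2\Lambda^{-2}$.

We prove (b) by induction on $d$. For $d=1$ it follows from (3). Suppose it holds at depth $d$. In the episodes under consideration the excluded triple is young, and all other triples have $q\le v_h(s)$. Split according to whether a young action wins. Cauchy–Schwarz gives
$$U_{k,h}-v_h(s_{k,h})\le\frac{2d-1}\Lambda+\sigma(n_d)\sqrt A+2\Lambda^4\sqrt{p_{k,h}}.$$
The right side is at most $2d/\Lambda$ unless $p_{k,h}\ge\Lambda^{-11}$, which happens in at most $\Lambda^{16}n_d$ episodes. So at depth $d+1$, for $N\ge n_{d+1}$, (3) gives
$$\hat Q-q\le\frac{\Lambda^2}{N}+\frac{\Lambda^2}{N^{1/4}}+\frac{2d}\Lambda+\Lambda^{16}n_d\cdot\frac{2\Lambda}N\cdot\Lambda^4\le\frac{2d+1}\Lambda.\qquad∎$$

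**Proof of Theorem 2.** Use Lemma A.1 with no excluded triple. Put $t_1=\Lambda^{40}$, $t_{d+1}=e^{t_d}$ and $m_d=t_d/(2\Lambda^{11})\ge n_d$. Call a visit at depth $d$ *early* if some action there has counter below $m_d$.

Such an action wins if its sample exceeds $\Lambda^4$ and all other samples fall below their means. By (11), this has probability at least
$$2^{-A-2}\exp(-8\Lambda^{10}m_d)\ge e^{-t_d/2}.$$
Such actions are played at most $SA(m_d+1)$ times at depth $d$. By Markov's inequality, the conditional probabilities of playing one sum to at most $t_d$ for every $d$, except with probability $\Lambda^{-2}$. There are then at most $t_de^{t_d/2}\le t_{d+1}^{2/3}$ early visits at depth $d$.

We claim that $\hat Q\ge Q^*-d/\Lambda$ at depth $d$ whenever $N\ge m_d$. For $d=1$ this follows from (3). For $d\ge2$, induction and (2) give $U\ge V^*-(d-1)/\Lambda$ at every visit of depth $d-1$ that is not early. In (3), the early visits contribute at most
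$$t_d^{2/3}\cdot\frac{2\Lambda}{m_d}\cdot2\Lambda^4\le\frac1{2\Lambda}$$
in absolute value, and $|M_N|\le1/(2\Lambda)$. The claim follows.

Thus, at a visit that is not early, all means are within $2H/\Lambda$ of the true values. The conditional expected gap is then at most $4H/\Lambda+2\sigma(m_d)\sqrt A\le5H/\Lambda$. The failure events have total probability at most $1/\Lambda$. Therefore
$$\mathbb E\,\mathrm{Reg}(K)\le\frac{6H^2K}\Lambda+H^2t_{H+1}^{2/3}\le\epsilon K+t_{H+1}.\qquad∎$$

### A.4 Amplification along the chain

We first show that an exit rarely loses to an action with a low sample. Consider the corridor at a step $h\le H-1$, and a threshold $\theta=x_h-g$ with $g>0$. Suppose some visits are *marked* by an $\mathcal F_{k,h}$-measurable rule. Let $F$ count the marked visits at which continue is played, before the first marked visit at which its sample exceeds $\theta$.

**Lemma A.2.** *(a) If $\Lambda\ge\max\{C,H,\sigma,1/g\}$, then $F\le\Lambda^{C^d}$ with probability at least $1-2\Lambda^{-3}$.*

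*(b) Let $h=H-1$ and $\eta\in(0,1/2)$. With probability at least $1-2\eta$, we have $F\le C_\eta(H^{34}+\sigma^2/g^2)$. For $g=\sigma$ the bound improves to $F\le C_\eta$.*

*Proof.* Take an exit or sink triple at a step below $H$, with true value $q$. At its update $i$, choose the action of the next sink state that has the larger counter. Let $N_i'$ be that counter, and write its target sample as $\hat Q_i'+\sigma(N_i')Z_i$.

Every earlier update was followed by a play in that sink state, so $N_i'+1\ge(i+1)/2$. By (1),
$$\hat Q-q\ge\sum_i\alpha_N^i\hat Q_i'+\sum_i\alpha_N^i\sigma(N_i')Z_i.\tag{7}$$
By Lemma C.1, the last sum has variance proxy $4\alpha_N\sigma(N)^2$. With probability at least $1-\eta$, for all $N>\nu$ it is at least
$$-\sigma(N)\sqrt{8\alpha_N\log\big((N+1)^2/\eta\big)}.\tag{8}$$

Suppose that on some event $\mathcal E$ the exit's mean is always at least $x_h-D_N\sigma(N)$, for deterministic $D_N\ge0$. Then Lemma C.2 gives
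$$\mathbb E[F\mathbf 1_{\mathcal E}]\le\sum_{N\ge\nu}\frac{p_N}{1-p_N},\qquad p_N=\Phi\Big(D_N-\frac{g\sqrt{N+1}}\sigma\Big).\tag{9}$$
By (11), each term is at most $4e^{D_N^2}$.

(b) At step $H$ the sink has nonnegative means. So $D_N$ can be the square root in (8), with $D_\nu=0$.

If $g=\sigma$, use $\alpha_N\le1$. Then (9) is dominated by a convergent series that depends only on $\eta$.

For general $g$, we have $D_N\le1$ once $N\ge C_\eta H^2$. These terms sum to at most
$$C\int_0^\infty\Phi(1-g\sqrt t/\sigma)\,dt\le C\sigma^2/g^2.$$
Each earlier term is at most $4((N+1)^2/\eta)^8$, so the earlier terms sum to at most $C_\eta H^{34}$. In both cases, Markov's inequality finishes the proof.

(a) Apply (8) with $\eta=\Lambda^{-5}$ to the exit and to all sink triples. The failure probability is at most $\Lambda^{-3}$. Put $\ell_N=\log(\Lambda(N+1))$. We claim that these triples satisfy
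$$\hat Q\ge q-\kappa_d\,\sigma(N)\sqrt{\ell_N},\qquad\kappa_1=0,\quad\kappa_d=2\kappa_{d-1}+7\le4\cdot2^d.$$
Indeed, (8) is at least $-7\sigma(N)\sqrt{\ell_N}$. Since $\log(\Lambda x)/x$ decreases for $x\ge1$, Jensen's inequality and Lemma C.1(d) give
$$\sum_i\alpha_N^i\sigma(N_i')\sqrt{\ell_{N_i'}}\le\sigma\sqrt{\ell_N}\sum_i\alpha_N^i\sqrt{\frac2{i+1}}\le2\sigma(N)\sqrt{\ell_N}.$$
The claim follows from (7) by induction.

Now take $D_N=4\cdot2^d\sqrt{\ell_N}$ in (9). For $N+1\ge\Lambda^{10d}$ we have $p_N\le\Phi(-\sqrt{N+1}/(2\Lambda^2))$, and these terms sum to at most $8\Lambda^4$. Each earlier term is at most $4\Lambda^{16\cdot4^d(10d+1)}$. Markov's inequality, with a factor $\Lambda^3$, gives (a). ∎

**Proof of Lemma 3.** Put $u_2=u$ and $u_{d+1}=e^{u_d}$. By taking the exponent in $u\ge\Lambda^C$ large enough, we ensure inductively that $u_d$ exceeds both $n_{d+1}$ and the bound of Lemma A.2(a) at depth $d+1$.

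For $2\le d\le H-1$, consider the corridor at the step $h$ of depth $d+1$, and set $\theta=x_h-\Delta/2$. Mark a visit if continue has counter at least $u_d^2/2$ and mean at most $x_h-3\Delta/4$. At a marked visit, its sample exceeds $\theta$ with probability at most
$$\exp\Big(-\frac{\Delta^2u_d^2}{64\sigma^2}\Big)\le e^{-3u_d}.$$
So, except with probability $e^{-u_d}$, this does not happen in the first $u_{d+1}^2$ visits.

Assume this for every $d$. Assume also the events of Lemma A.2(a) for these markings, and the event of Lemma A.1 with the gate excluded. The total failure probability is at most $1/\Lambda$.

Let $\tau$ be the episode of the $(G+1)$th play of the gate. We may assume it is finite. We show by induction that the corridor at depth $d$ has more than $u_d^2$ visits in episodes $1,\dots,\tau$. The case $d=2$ is the hypothesis.

Suppose the statement holds at depth $d$, but there are at most $u_{d+1}^2$ visits at depth $d+1$. With the gate excluded, continue at depth $d+1$ has $q=x_h-\Delta$. Since $2H/\Lambda\le\Delta/4$, Lemma A.1(b) shows that every visit up to episode $\tau$ at which its counter is at least $u_d^2/2$ is marked. It is therefore played at most
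$$u_d^2/2+1+F<u_d^2$$
times. Every visit at depth $d$ follows such a play, so this is a contradiction.

Hence $\tau>u_H^2\ge\exp^{(H-2)}(u)$. ∎

### A.5 Proof of Theorem 1

**The instance.** Take the chain MDP with $x_1=1/2$ and $\Delta=1/(2H)$, always started in the corridor. The gate pays $1$. It leads to each leaf with probability $1/H$, and otherwise to the sink. Leaves pay nothing. Every episode that does not use the gate has total gap at least $1/2$.

Draw in advance, for the $n$th play of the gate, its destination and the two standard normals used in its target. Let $Y_n$ be the larger of the two. Conditionally on these draws, all other Gaussian draws remain independent and standard, so Lemma A.2(b) holds conditionally.

Fix $\eta\in(0,1/2)$, and let the integer $F_0=F_0(\eta)$ be the bound in that lemma for $g=\sigma$.

**The gate's mean drops.** All means at step $H$ lie in $[0,H]$, and $1+H\le20\sigma$. So the gate's $n$th target is at most $\sigma(20+Y_n^+)$. If its destination is a leaf not reached before, the target is at most $\sigma(20+Y_n)$. Put
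$$y=3\cdot2^{F_0}\Big(22+\frac{2(F_0+1)}\eta\Big).$$
Let $I$ be the first $n\in(H,2H]$ whose destination is a new leaf and for which $Y_n\le-y$.

As $H\to\infty$, the first hitting times of the leaves, divided by $H$, converge to independent unit exponentials. Hence
$$\Pr(I\text{ exists})\to1-\big(1-(e^{-1}-e^{-2})\Phi(-y)^2\big)^{S-2}=:\psi(S,\eta)>0.$$

Given $I$ and the destinations, each other $Y_i$ is either unconditioned or conditioned to exceed $-y$. So $Y_i^+$ has conditional mean at most $2$. By Markov's inequality, with conditional probability at least $1-\eta$,
$$\sum_{i\le n,\ i\ne I}\alpha_n^iY_i^+\le\frac{2(F_0+1)}\eta\qquad\text{for all }n\in[I,I+F_0].$$
For these $n$ we have $\alpha_n^I\ge2^{-F_0}/3$, since $\alpha_I\ge1/3$ and $\alpha_j\le1/2$ for $j>I$. By the choice of $y$, the gate's mean is at most $-2\sigma$ at each of these $F_0+1$ counter values that it reaches.

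**The gate is abandoned.** Mark a visit to the corridor at step $H-1$ if the gate has counter above $H$ and mean at most $-2\sigma$. Take $\theta=x_{H-1}-\sigma\ge-\sigma$.

At a marked visit, the gate's sample exceeds $\theta$ with probability at most $e^{-H/2}$. So, except with probability $e^{-H/4}$, this does not happen in the first $e^{H/4}$ visits. If also $F\le F_0$, the counter cannot pass $I+F_0\le3H$ during these visits, because that would take $F_0+1$ marked plays.

All these events hold together with probability at least $(1-2\eta)(1-\eta)\psi(S,\eta)-o(1)$ as $H\to\infty$. Define
$$p_S=\Big(1-\frac1S\Big)\sup_{0<\eta<1/2}(1-2\eta)(1-\eta)\psi(S,\eta).$$
Then $p_S>0$ and $p_S\to1$. Choosing $\eta$ near the supremum proves (a).

For (b), also apply Lemma 3 with $G=3H$, $u=e^{H/8}$ and $\Lambda=\max\{C,S,\sigma,16H^2\}$. The condition $u\ge\Lambda^C$ holds for $\sigma\le e^{cH}$ and large $H$. The extra failure probability $1/\Lambda$ is $o(1)$. ∎

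### A.6 Proof of Theorem 4

**The instance.** The hypothesis implies $H,\sigma\le S$. Put
$$m=\Gamma^{40},\qquad\gamma=\frac1{100\sqrt m},\qquad b=\Big\lfloor\frac m{8H}\Big\rfloor,\qquad n_*=\Big\lfloor\frac{Jb}4\Big\rfloor\ge\frac{Jm}{64H}\ge m.$$
Take the chain MDP with $x_1=3/4-\gamma/4$ and $\Delta=\gamma/(4H)$. The gate pays nothing and leads to a uniformly random leaf.

Leaves are absorbing and pay nothing before step $H$. At step $H$, action 2 pays $0$, and update $i$ of action 1 in leaf $j$ has reward $3/4+\xi_{j,i}/4$. The $\xi_{j,i}$ are independent uniform signs, drawn in advance. Every exit has gap at least $\gamma/4$.

Let $X_j(N)=\frac14\sum_i\alpha_N^i\xi_{j,i}$. The mean of action 1 at counter $N$ is $3/4+X_j(N)+\omega_N(H-3/4)$.

The adversary first prepares the leaves one at a time. It starts episodes in leaf $j$ until action 1 at step $H$ has counter $m$. If $X_j(m)>0$, it continues until that counter is $2m$. Let $m_j\in\{m,2m\}$ be the final counter. After the preparation, all episodes start in the corridor. This rule uses only observed actions and rewards.

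**Step 1: the leaves are biased.** Khintchine's inequality and Cauchy–Schwarz give
$$\mathbb E|X_j(m)|\ge\frac{1-\omega_m}{4\sqrt{2m}}\ge\frac1{6\sqrt m}.$$
Let $\Pi(N)=\prod_{i=m+1}^N(1-\alpha_i)$. For $0\le t\le b$ we have $\Pi(m+t)\ge1-2Hb/m\ge3/4$ and $\Pi(2m+t)\le1/2$. Since $X_j(m)$ is symmetric,
$$\mathbb EX_j(m_j+t)=-\tfrac12\mathbb E|X_j(m)|\,\big(\Pi(m+t)-\Pi(2m+t)\big)\le-2\gamma.\tag{10}$$
Also $\mathbb EX_j(N)^2\le\alpha_N/16$, so $\mathbb EX_j(m_j+t)^2\le H/(4m)$.

**Step 2: action 2 is rare.** The mean of action 1 is always at least $1/2$. Once action 2 has counter at least $8H(\nu+1)+256\sigma^2\log(4m)$, its mean is at most $1/8$. Its sample then exceeds $1/4$ with probability at most $(4m)^{-2}$.

Apply Lemma C.2 to these visits, with $\theta=1/4$ and $p_N=\Phi(-1/(4\sigma(N)))$. In the first $4m$ visits to a leaf at step $H$, the expected number of plays of action 2 is at most
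$$8H(\nu+1)+256\sigma^2\log(4m)+32\sigma^2+2\le\Gamma^2.$$
By Markov's inequality, except with probability $2/\Gamma$, the number of these plays over all leaves and the sum of their conditional probabilities are both at most $\Gamma^4$. The preparation then takes at most $3m$ episodes per leaf.

Draw the gate's destinations $j_1,j_2,\dots$ in advance, and let $t_i=|\{i'<i:j_{i'}=j_i\}|$. By Chernoff's bound, $t_i\le b$ for all $i\le2n_*$, except with probability $Je^{-b/6}$. On these events, the first $2n_*$ plays of the gate fall within the first $4m$ visits to each leaf.

**Step 3: the gate inherits the bias.** At the leaf reached by the $i$th play of the gate, let $W_i$ be the sampled maximum in the target, $U_i$ its conditional mean, and $p_i$ the probability of action 2.

By (11), a Gaussian $Z$ with mean $\mu$ and standard deviation $s$ has $\mathbb E[Z\mid Z>0]\le\mu^++s$. Applied to the difference of the two samples, this shows that $U_i$ exceeds the mean of action 1 by at most $(H+2\sigma)p_i$.

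On the events of Step 2, the counter of action 1 is at least $m$ and within $\Gamma^4$ of $m_{j_i}+t_i$. Each update beyond $m$ changes $X_j$ by at most $H/m$.

Fix $n\in(n_*,2n_*]$, and let $w_i=\alpha_{\nu+n}^{\nu+i}\le2H/n$ for $1\le i\le n$. The effects of action 2 and of the priors contribute at most $\Gamma^7/m\le\gamma/4$ to the gate's mean after $n$ plays. That mean is therefore at most
$$\frac34+\frac\gamma4+B_n+B_n',\qquad B_n=\sum_{i=1}^nw_iX_{j_i}(m_{j_i}+t_i),\qquad B_n'=\sum_{i=1}^nw_i(W_i-U_i).$$

Condition only on the destinations, with all $t_i\le b$. By (10), $B_n$ has mean at most $-7\gamma/4$. Different leaves contribute independently. So its variance is at most $\frac H{4m}\sum_jw(j)^2$, where $w(j)$ is the total weight of leaf $j$. Over the destinations,
$$\mathbb E\sum_jw(j)^2\le\frac1J+\frac{2H}n\le\frac2J.$$
By Chebyshev's inequality, the probability that all $t_i\le b$ and $B_n>-3\gamma/2$ is at most $CH/J$.

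By Lemma B.1, the probability that the gate is played $n$ times and $B_n'>\gamma/4$ is at most $\exp(-cJ/(H^2\sigma^2))$. The two probabilities sum to at most $1/100$.

By Markov's inequality, outside an event of probability $1/50$, at least half of the $n\in(n_*,2n_*]$ avoid both events. For each such $n$, the gate's mean after $n$ plays, if they occur, is at most $3/4-\gamma$.

**Step 4: the gate is abandoned.** Mark a visit to the corridor at step $H-1$ if the gate has been played more than $n_*$ times and has mean at most $3/4-\gamma$. Take $\theta=x_{H-1}-\gamma/4\ge3/4-3\gamma/4$.

At a marked visit, the gate's sample exceeds $\theta$ with probability at most
$$\exp\Big(-\frac{\gamma^2n_*}{32\sigma^2}\Big)\le e^{-4\kappa},\qquad\kappa=\frac{cS}{H\bar\sigma^2}.$$
So, except with probability $e^{-2\kappa}$, this does not happen in the first $e^{2\kappa}$ visits.

Lemma A.2(b) with $\eta=1/100$ gives $F\le C\bar\sigma^2m<n_*/2$, except with probability $1/50$. By Step 3, exceeding $2n_*$ plays would take at least $n_*/2$ marked plays. Thus the gate is played at most $2n_*$ times in these visits.

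Apply Lemma 3 with $G=2n_*$, $\Lambda=\Gamma^{41}$ and $u=e^\kappa$. The hypothesis on $S$ gives $u\ge\Lambda^C$. All failure probabilities together are below $1/2$.

Outside the failure events, all but $4mS$ of the first $K\le\exp^{(H-1)}(\kappa)$ episodes use an exit. Hence, for $K\ge\Gamma^{42}$,
$$\mathbb E\,\mathrm{Reg}(K)\ge\frac\gamma8(K-4mS)\ge\frac K{\Gamma^{21}}.\qquad∎$$

### A.7 Proof of Corollary 5

The upper bound is Theorem 3 with $\rho=S$ and $\delta=1/K$. Its prior strength is $O(S^3)$, which is at most $K^c$.

For the lower bound, first suppose $\bar\sigma^2\le S/(CH^2\log K)$. The constants can be chosen so that $\Gamma\le K^{1/100}$ and $K\le\exp(cS/(H\bar\sigma^2))$. Theorem 4 then gives regret at least $K^{3/4}\ge S\sqrt K$.

Otherwise $\sigma^2>S/(CH^2\log K)\ge1$. Take $S$ absorbing states, started in cyclic order, so that each has at least $n=\lfloor K/S\rfloor\ge\nu+1$ visits. Only step $H$ has rewards. There, action 1 pays $g=\min\{1,\sigma/\sqrt{2n}\}$ and action 2 pays $0$.

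Let $n_2$ be the number of plays of action 2 at step $H$ in the first $n$ visits to a state. At no fewer than $n-2n_2$ of these visits, its counter is at most that of action 1. At such a visit, the mean of action 1 exceeds that of action 2 by at most $g$, and both standard deviations are at least $g$. So action 2 is played with probability at least $\Phi(-1)$.

Thus $\mathbb En_2\ge\Phi(-1)(n-2\mathbb En_2)$, which gives $\mathbb En_2\ge cn$. The expected regret is at least
$$cgnS\ge c\min\{K,\sigma\sqrt{SK}\}\ge\frac{cS\sqrt K}{H\sqrt{\log K}}.\qquad∎$$

## B Concentration results

We use the following standard Gaussian estimates, for $u\ge0$ and real $t$:
$$\tfrac14e^{-u^2}\le\Phi(-u)\le\tfrac12e^{-u^2/2},\qquad\frac{\varphi(t)}{\Phi(t)}\le1+\max\{-t,0\}.\tag{11}$$
We also use Khintchine's inequality for independent uniform signs: $\mathbb E|\sum_ia_i\xi_i|\ge(\frac12\sum_ia_i^2)^{1/2}$.

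**Lemma B.1.** *Fix a triple at step $h$. Let $\zeta_i$ be determined by the end of episode $k_i$. Suppose that, given the history up to the choice of $a_{k_i,h}$, it is centered and sub-Gaussian with deterministic variance proxy $s_i^2$. Then, for every $N>\nu$ and $\iota>0$,*
$$\Pr\Big(k_N<\infty,\ \sum_i\alpha_N^i\zeta_i>\Big(2\iota\sum_i(\alpha_N^i)^2s_i^2\Big)^{1/2}\Big)\le e^{-\iota}.$$
*The same holds for $-\zeta_i$.*

*Proof.* The $k_i$ are stopping times and the weights are deterministic. Set $\zeta_i=0$ when $k_i=\infty$, and apply the sub-Gaussian form of Azuma's inequality. ∎

## C Technical preliminaries

**Lemma C.1.** *The weights in (1) satisfy:*

*(a) $\omega_N+\sum_i\alpha_N^i=1$ and $\alpha_N^i\le\alpha_N\le2H/(N+1)$. In particular, $\sum_i(\alpha_N^i)^2\le\alpha_N$.*

*(b) $\sum_{N\ge i}\alpha_N^i=1+1/H$.*

*(c) $\omega_N\le(\nu+1)/(N+1)$ and $\sum_{N\ge\nu}\omega_N=1+\nu/H$.*

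*(d) $\sum_i\alpha_N^i/(i+1)\le2/(N+1)$.*

*Proof.* For (a), each update is a convex combination, and $\alpha_N^{i+1}/\alpha_N^i=(H+i)/i>1$. Part (b) is Lemma 4.1(c) of Jin et al. (2018).

The first claim of (c) follows from $1-\alpha_j\le(j-1)/j$. The second is immediate for $\nu=0$. For $\nu\ge1$ it follows from (b), since $\omega_N=\alpha_N^\nu/\alpha_\nu$.

For (d) it suffices to take $\nu=0$. The case $N=1$ is clear, and the induction step is
$$\frac{N-1}{H+N}\cdot\frac2N+\frac{H+1}{(H+N)(N+1)}\le\frac{2N+H+1}{(H+N)(N+1)}\le\frac2{N+1}.\qquad∎$$

**Lemma C.2.** *Fix a step, a state with two actions $a$ and $a'$, and a threshold $\theta$. Mark visits by an $\mathcal F_{k,h}$-measurable rule. Let $F$ count the marked visits at which $a'$ is played, before the first marked visit at which its sample exceeds $\theta$. Let $p_N<1$ be deterministic. Let $\mathcal E$ be an event on which, whenever $a$ has counter $N$, its posterior gives probability at most $p_N$ to $(-\infty,\theta]$. Then*
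$$\mathbb E[F\mathbf 1_{\mathcal E}]\le\sum_{N\ge\nu}\frac{p_N}{1-p_N}.$$

*Proof.* Let $F_N$ be the part of $F$ counted while $a$ has counter $N$. If $F_N\ge j$, then $a'$ won with a sample at most $\theta$ at each of the first $j$ marked visits with that counter. So the sample of $a$ was at most $\theta$ at all of them. The posterior of $a$ is fixed during these visits, and its samples are fresh. Hence $\Pr(F_N\ge j,\ \mathcal E)\le p_N^j$. Sum over $j$ and $N$. ∎
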